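# Multiscale Decomposition and Nearly Linear Time Approximation in Large Resistive Power Networks with Energy Storage

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much computation does it take to schedule the batteries of a large network under the exact power flow equations? We study the nonconvex dynamic optimal power flow problem of Lou and Tan for resistive networks, in which loads may be over-satisfied and lines have no flow limits. For every feasible instance with voltage limits within 25% of nominal, on any topology, we compute a schedule of cost at most $(1+\varepsilon)\mathrm{OPT}+\xi$. It meets the battery constraints exactly. It meets each nodal power constraint to within $\varepsilon$ times the bus rating, and each voltage limit to within $\varepsilon$ times the half-width of the overall voltage band. The algorithm uses $O(K^8/\varepsilon^2)$ Laplacian solves per period. Here $K$ is logarithmic in the problem size, the spread of the ratings, the cost scale, $1/\varepsilon$ and $1/\xi$, and it does not depend on the line conductances. For fixed $\varepsilon$, this gives a randomized running time nearly linear in the number of lines times the number of periods. In contrast, algorithms that only exchange messages between neighbors can need a number of rounds linear in the number of buses.**

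## I. Introduction

Batteries move energy between periods, just as lines move it between buses. Scheduling both at once is a dynamic Optimal Power Flow (OPF) problem. It contains one copy of the nonconvex network equations for each period, and the batteries tie these copies together. Large-scale storage therefore calls for algorithms that are globally near-optimal and that scale in both the network size and the horizon.

For resistive networks, global optimality is well understood. When loads may be over-satisfied, the sign pattern of the admittance matrix makes convex relaxations exact [2], [3]. Further exactness conditions are given in [4], and distributed algorithms for one period in [5]. Lou and Tan [1] proved that a Second Order Cone Programming (SOCP) relaxation remains exact with storage. They also decomposed the problem into one network subproblem per period and one battery subproblem per bus. They observed fast convergence on a 5-bus system, but gave no bound on the number of iterations.

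The question left open is whether such a decomposition can remain fast in a large network. General methods do not settle it. Sparse interior point methods solve single-period relaxations on $N$ buses to accuracy $\varepsilon$ in $O(N^{1.5}\log(1/\varepsilon))$ time when the treewidth is bounded [6]. However, even a path with a battery at every bus becomes an $N\times T$ grid over $T$ periods. First-order methods find global optima under hidden convexity [7], but their bounds involve Euclidean diameters and smoothness constants, which here grow with the size and the conductances. The approximation scheme in [8] treats a generalized flow model, and the Laplacian-based solver in [9] leaves constrained OPF aside. We know of no earlier nearly linear time guarantee for resistive OPF with voltage limits on general meshed networks, even for one period.

This paper gives such a guarantee for the model of [1]. We assume feasibility and voltage limits within 25% of nominal. The main theorem needs no constraint qualification, no strong convexity and no margin from voltage collapse. Our contributions are the following:

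1) We decompose the problem over buses, periods and voltage scales. Polylogarithmically many Laplacian solves per period, times $\varepsilon^{-2}$, give cost at most $(1+\varepsilon)\mathrm{OPT}+\xi$. Battery constraints hold exactly, and every network constraint holds to relative tolerance $\varepsilon$ (Theorem 1).
2) We derive a randomized algorithm with the same guarantee that runs in nearly linear time for fixed $\varepsilon$ (Theorem 2). If the instance has a feasibility margin, the output can be made exactly feasible (Corollary 1).
3) Each solve can be read as a voltage measurement on the grid itself. We show that some long-range operation of this kind is necessary, since messages between neighbors can need more than $N/3$ rounds at constant tolerance (Theorem 3).

Several ingredients are borrowed. Exponential penalties for block-structured programs come from [10], [11]. Descent in the maximum norm with a polylogarithmic preconditioner comes from maximum flow algorithms [12], [13]. Our splitting over scales is of Littlewood–Paley type [14], and our use of level sets follows Maz'ya's capacitary method [15]. The new step is in Lemmas 2 and 3. They control voltage, one-sided current and loss simultaneously, on every network, using linear solves alone.

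## II. System Model and Problem Formulation

Consider a connected network with buses $\mathcal N=\{1,\dots,N\}$, $N\ge2$, lines $\mathcal E$ and conductances $Y_{ik}=Y_{ki}>0$ on the lines. The admittance matrix acts by $(\mathbf Y\mathbf V)_i=\sum_{k:(i,k)\in\mathcal E}Y_{ik}(V_i-V_k)$. Bus $i$ chooses a schedule $p_i=(p_i(1),\dots,p_i(T))$ from a compact convex set $\mathbb B_i$, at a continuous convex cost $c_i(p_i)\ge0$. The dynamic OPF problem is

$$
\begin{aligned}
&\text{minimize } \sum_{t=1}^T\mathbf V(t)^\top\mathbf Y\mathbf V(t)+\sum_{i\in\mathcal N}c_i(p_i)\\
&\text{subject to } V_i(t)(\mathbf Y\mathbf V(t))_i\le p_i(t),\quad \underline V_i\le V_i(t)\le\overline V_i,\quad p_i\in\mathbb B_i\quad\forall i,t,\\
&\text{variables: }\mathbf V(t),\ p_i.
\end{aligned}\tag{1}
$$

The inequality in the power constraint is the over-satisfaction assumption. The problem of [1] is the case where $p_i(t)=\bar p_i(t)-r_i(t)$, with $\bar p_i(t)$ a generation capacity or a negated demand, and

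$$
b_i(t+1)\le b_i(t)+r_i(t),\quad b_i(1)=B_i^0,\quad 0\le b_i(t)\le B_i,\quad \underline r_i\le r_i(t)\le\bar r_i. \tag{2}
$$

In that case $c_i(p_i)$ is the least value of $\sum_{t=1}^{T+1}\alpha_i(B_i-b_i(t))$ under (2), where $\alpha_i\ge0$.

Throughout, we assume that (1) is feasible, with optimal value OPT, and that all voltage limits lie in $[1-\delta,1+\delta]$ for some $0<\delta\le1/4$. We fix *ratings* $s_i(t)>0$ such that $|p_i(t)|\le s_i(t)$ on $\mathbb B_i$. A bus with no equipment may be given any small positive rating.

*Definition 1:* Let $0<\varepsilon\le1$ and $\xi>0$. An *$(\varepsilon,\xi)$-solution* has cost at most $(1+\varepsilon)\mathrm{OPT}+\xi$ and satisfies, for all $i$ and $t$,

$$
p_i\in\mathbb B_i,\qquad V_i(t)(\mathbf Y\mathbf V(t))_i\le p_i(t)+\varepsilon s_i(t),\qquad \underline V_i-\varepsilon\delta\le V_i(t)\le\overline V_i+\varepsilon\delta .
$$

Let $S=\sum_{i,t}s_i(t)$ and $\bar C=\sum_i\max_{\mathbb B_i}c_i$. Fix an integer $K\ge10$ with

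$$
2^K\ge\max\Big\{\frac{S}{\min_{i,t}s_i(t)},\ \frac{\bar C}{\delta S},\ \frac{2\delta S}{\xi},\ \frac1\varepsilon\Big\}. \tag{3}
$$

In particular, $NT\le2^K$.

From now on, vectors are indexed by pairs $j=(i,t)$. Products, functions and inequalities act entrywise, and $\|\cdot\|$ is the maximum norm. Put $V=1+\delta x$ and $q=p/s$, and let $\underline x,\overline x\in[-1,1]^{NT}$ be the corresponding voltage limits. Define

$$
\langle u,v\rangle=\sum_j\frac{s_j}{S}u_jv_j,\qquad (\Delta x)_{(i,t)}=\frac{\delta\,(\mathbf Yx(t))_i}{s_i(t)},\qquad \Lambda(x)=\langle x,\Delta x\rangle .
$$

Every weight $s_j/S$ is at least $2^{-K}$. The operator $\Delta$ is self-adjoint and positive semidefinite for this inner product, and $\Delta1=0$. The form $\Lambda$ is a weighted sum of squared differences across lines.

The power constraint becomes $V\Delta x\le q$. The cost divided by $\delta S$ is $f=\Lambda(x)+c(q)$, where $c(q)=\sum_ic_i(p_i)/(\delta S)\in[0,2^K]$. Fix an optimal solution $(x^*,q^*)$, with voltage $V^*$ and value $f^*$. Since $\Delta x^*\le4/3$, we have $\Lambda(x^*)=\langle x^*+1,\Delta x^*\rangle\le3$, and so $f^*\le2^K+3$.

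Our algorithms access the network through one operation. Given $a>0$ and vectors $d\ge1$ and $e$, a *network solve* returns the solution $h$ of

$$
(a\Delta+\operatorname{diag}(d))\,h=e. \tag{4}
$$

This consists of one grounded Laplacian system per period. The matrix in (4) has an entrywise nonnegative inverse. In particular, $P_a=(I+a\Delta)^{-1}$ is nonnegative and self-adjoint, with $P_a1=1$ and $a\Delta P_a=I-P_a$. Hence $\|P_am\|\le\|m\|$ and $\Lambda(aP_am)=a\langle P_am,m-P_am\rangle$ for every $m$. This gives

$$
\Lambda(aP_am)\le a\langle m,m\rangle,\qquad \Lambda(aP_az)\le a\|P_az\|\langle1,z\rangle\quad\text{for }z\ge0. \tag{5}
$$

## III. Convex Relaxation and Multiscale Decomposition

A small change of voltage can cause a very large change of nodal power when lines have high conductance. We therefore track a local upper bound $y$ on the current $\Delta x$, and move $x$ and $y$ together inside the convex cone

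$$
\mathcal C=\{(v,v'):\Delta v\le v'\}.
$$

A *state* is a triple $(x,y,q)$ with $(x,y)\in\mathcal C$ and $s_iq_i\in\mathbb B_i$ for all $i$. Its violations are the vectors

$$
g_1=Vy-q,\qquad g_2=x-\overline x,\qquad g_3=\underline x-x,\qquad g_4=-Vy-1 .
$$

The last one only serves to keep $y$ bounded. No conductance appears in these expressions.

### A. A descent direction from the SOCP relaxation

The exact relaxation supplies a direction towards the global optimum whose size is an absolute constant. We write $g_k'[D]$ for the derivative of $g_k$ in a direction $D=(D_x,D_y,D_q)$.

*Lemma 1:* Let $(x,y,q)$ be a state with $g_k\le2$ for all $k$. Then $\|x\|\le3$, $\|y\|\le12$ and $g_k\ge-4$. Moreover, there is $(v,v')\in\mathcal C$ with $\|v\|,\|v'\|\le1$ and $\Lambda(v)\le f+f^*$ such that the direction

$$
D^*=(160v-13x,\ 160v'-13y,\ q^*-q)
$$

satisfies

$$
2\langle\Delta x,D_x^*\rangle\le\Lambda(x^*)-\Lambda(x),\qquad g_k'[D^*]\le-\rho_kg_k, \tag{6}
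$$

for some vectors $\rho_k$ with entries in $[1/2,3]$.

*Proof:* The hypothesis gives $|x|\le3$, $V\ge1/4$ and $|Vy|\le3$, which imply the first claims. Define

$$
\rho=\frac{V^*+V}{2V},\qquad \sigma=\frac{V^{*2}+V^2}{2V^2},\qquad \dot x=\rho\,(x^*-x),\qquad \dot y=\frac{q^*}{V}-\sigma y .
$$

Then $1/2\le\rho\le3$ and $1/2\le\sigma\le13$. Also $\delta\dot x=(V^{*2}-V^2)/(2V)$ and $V+\delta\dot x=\sigma V$.

In the SOCP variables $X=V^2$, the nodal power is $\sum_kY_{ik}(X_i-\sqrt{X_iX_k})$, which is convex. The direction $V^{*2}-V^2$ in $X$ corresponds to $\delta\dot x$ in $V$. The tangent inequality is therefore

$$
(V+\delta\dot x)\,\Delta x+V\Delta\dot x\le V^*\Delta x^*\le q^*. \tag{7}
$$

Take the inner product of the first inequality with $1$ and divide by $\delta$. This gives $\Lambda(x)+2\langle\Delta x,\dot x\rangle\le\Lambda(x^*)$. Dividing (7) by $V$ instead gives

$$
\Delta\dot x\le\dot y+\sigma(y-\Delta x)\le\dot y+13(y-\Delta x).
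$$

Thus $(v,v')=(13x+\dot x,\,13y+\dot y)/160$ lies in $\mathcal C$, and $D^*=(\dot x,\dot y,q^*-q)$.

We have $|13x+\dot x|\le51$ and $|13y+\dot y|=|(13-\sigma)y+q^*/V|\le160$. Each entry of $13x+\dot x$ is the same function of $(x_j,x_j^*)\in[-3,3]\times[-1,1]$. Its partial derivatives are $13-\sigma\in[0,13]$ and $V^*/V\in[0,5]$. Comparing differences across each line gives $\Lambda(13x+\dot x)\le194(\Lambda(x)+\Lambda(x^*))$, so $\Lambda(v)\le f+f^*$.

Finally, the derivative of $Vy$ is $\delta\dot xy+V\dot y=q^*-Vy$. Hence $g_1'[D^*]=-g_1$ and $g_4'[D^*]\le-g_4$. Since $\underline x\le x^*\le\overline x$, we also have $g_k'[D^*]\le-\rho g_k$ for $k=2,3$. ■

### B. Decomposition over voltage scales

The direction $D^*$ is unknown, so we need a way to optimize over the bounded part of $\mathcal C$ without creating much loss. Put

$$
L=21K,\qquad J=2L+1,\qquad \mathcal A=\{2^{-L},2^{-L+1},\dots,2^L\}.
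$$

*Coefficients* are vectors $m_a$ and $z_a\ge0$ for $a\in\mathcal A$, with $z_a=0$ for $a>1$. They define a pair and a budget:

$$
\Phi(m,z)=\sum_{a\in\mathcal A}\big(aP_a(m_a-z_a),\ m_a-P_a(m_a-z_a)\big),
$$

$$
\Gamma(m,z)=\sum_{a\in\mathcal A}a\big(\langle m_a,m_a\rangle+\langle1,z_a\rangle\big).
$$

If $(v,v')=\Phi(m,z)$, then $v'-\Delta v=\sum_az_a$, so $\Phi(m,z)\in\mathcal C$. One may think of $z_a$ as over-satisfaction current that is supplied across a voltage drop of order $a$.

*Lemma 2:* Let $(v,v')\in\mathcal C$ with $\|v\|,\|v'\|\le1$, and put $\nu=\Lambda(v)+2^{-L}$. Then $(v,v')=\Phi(m,z)$ for some coefficients with

$$
\|m_a\|\le2J\min\{1,1/a\},\qquad P_az_a\le3,\qquad\langle1,z_a\rangle\le1,\qquad\Gamma(m,z)\le5J^3\nu .
$$

*Proof:* Every eigenvalue $\omega\ge0$ of $\Delta$ satisfies $(1+a\omega)^2\ge\max\{4a\omega,a^2\omega^2\}$. Hence, for every vector $u$,

$$
\langle P_a\Delta u,P_a\Delta u\rangle\le\frac{\Lambda(u)}{4a},\qquad\Lambda(P_a\Delta u)\le\frac{\Lambda(u)}{a^2}. \tag{8}
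$$

*1) Assigning the slack to scales.* Let $Z=v'-\Delta v\ge0$, so that $\langle1,Z\rangle=\langle1,v'\rangle\le1$. Put $\psi_a=-P_a\Delta v=(P_av-v)/a$. Then $P_aZ\le1+\psi_a$ and $\psi_1\le2$. Assign each index $j$ to the smallest $a\in\mathcal A$ with $(\psi_a)_j\le2$. This scale is at most $1$. Let $z_a$ be the restriction of $Z$ to the indices assigned to $a$.

On the support of $z_a$ we have $P_az_a\le P_aZ\le3$. At a positive maximum $j$ of $h=P_az_a$, we have $(z_a)_j=h_j+a(\Delta h)_j>0$, so $j$ is in that support. Therefore $P_az_a\le3$ everywhere.

*2) The slack at each scale is small.* We claim that

$$
a\langle1,z_a\rangle\le3\nu. \tag{9}
$$

This is clear for $a=2^{-L}$. For larger $a$, we have $\psi_{a/2}>2$ on the support of $z_a$. Let $\chi=\min\{1,\max\{0,\psi_{a/2}-1\}\}$. Then $\chi=1$ on that support, $0\le\chi\le\psi_{a/2}^2$, and $\Lambda(\chi)\le\Lambda(\psi_{a/2})$. By Cauchy–Schwarz and (8),

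$$
\langle1,z_a\rangle\le\langle\chi,v'-\Delta v\rangle\le\langle\psi_{a/2},\psi_{a/2}\rangle+\sqrt{\Lambda(\chi)\Lambda(v)}\le\Big(\frac1{2a}+\frac2a\Big)\Lambda(v).
$$

This proves (9).

*3) Splitting the remainder.* Let $u=v+\sum_aaP_az_a$. Then $\Delta u=v'-\sum_aP_az_a$. Both sums have at most $L+1$ nonzero terms, and $3L+4\le2J$. By (5) and (9), $\Lambda(aP_az_a)\le9\nu$. It follows that

$$
\|u\|\le7,\qquad\|\Delta u\|\le2J,\qquad\Lambda(u)\le4J^2\nu .
$$

Set $m_a=\Delta u$ for $a=2^{-L}$. For larger $a$, set

$$
m_a=\tfrac12P_{a/2}\Delta u=(u-P_{a/2}u)/a,
$$

and add $u/a$ to this when $a=2^L$. Since $P_{a/2}-P_a=\frac a2P_aP_{a/2}\Delta$, the sum $\sum_aaP_am_a$ telescopes to $u$. Applying $\Delta$ gives $\sum_a(m_a-P_am_a)=\Delta u$. These two identities say that $\Phi(m,z)=(v,v')$.

For $a\le1$ we have $\|m_a\|\le\|\Delta u\|\le2J$. For $a>1$ we have $\|m_a\|\le21/a\le2J/a$. The quantity $a\langle m_a,m_a\rangle$ is at most $4J^22^{-L}$ at the smallest scale. By (8), it is at most $\Lambda(u)/8$ at the intermediate scales, and at most $\Lambda(u)/4+98\cdot2^{-L}$ at the largest. Each of these is at most $4J^2\nu$. With (9), we obtain $\Gamma\le J(4J^2+3)\nu\le5J^3\nu$. ■

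### C. The network subproblem

Let $\ell(v,v')=\langle w,v\rangle+\langle w',v'\rangle$ be a linear gain, and put $u_a=P_a(w'-aw)$. Since $P_a$ is self-adjoint,

$$
\ell(\Phi(m,z))=\sum_a\big(\langle w'-u_a,m_a\rangle+\langle u_a,z_a\rangle\big). \tag{10}
$$

The gain thus separates over the scales. The best $m_a$ is found entry by entry. The constraint $P_az_a\le3$ is not local, and we handle it through the level sets of $u_a$. Below, $[\cdot]_{-R}^{R}$ denotes entrywise projection onto $[-R,R]$.

---

*Algorithm 1: Multiscale Network Step*

Given $w$, $w'$ and $\kappa>0$, set $\beta=8J^2\kappa$. For each $a\in\mathcal A$:

1) Compute $u_a=P_a(w'-aw)$.
2) Set $\hat m_a=[(w'-u_a)/(2\beta a)]_{-R}^{R}$, where $R=2J\min\{1,1/a\}$.
3) If $a>1$, set $\hat z_a=0$. Otherwise, for each $\tau\in\mathcal A$, let $\chi_\tau$ be the indicator vector of $\{u_a-\beta a>\tau\}$ and solve
$$
\big(a\Delta+\operatorname{diag}(1+2^K\chi_\tau)\big)h_\tau=1.
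$$
Then set $\hat z_a=4\sum_{\tau}2^K\chi_\tau h_\tau$.

---

*Lemma 3:* Suppose $\|w\|,\|w'\|\le2^L$. Algorithm 1 uses $O(K^2)$ network solves, and $(\hat v,\hat v')=\Phi(\hat m,\hat z)$ lies in $\mathcal C$ with $\|\hat v\|,\|\hat v'\|\le8J^2$. For every $(v,v')\in\mathcal C$ with $\|v\|,\|v'\|\le1$,

$$
\ell(\hat v,\hat v')-\kappa\Lambda(\hat v)\ \ge\ \ell(v,v')-40J^5\kappa\big(\Lambda(v)+2^{-L}\big)-J2^{-L}. \tag{11}
$$

*Proof:* Let $(m,z)$ be the coefficients of $(v,v')$ from Lemma 2. Step 2 maximizes a concave quadratic over a box that contains $m_a$, so

$$
\langle w'-u_a,\hat m_a\rangle-\beta a\langle\hat m_a,\hat m_a\rangle\ge\langle w'-u_a,m_a\rangle-\beta a\langle m_a,m_a\rangle. \tag{12}
$$

Fix $a\le1$, and write $u=u_a-\beta a$ and $e_\tau=2^K\chi_\tau h_\tau$. We have $h_\tau\ge0$ and $(I+a\Delta)h_\tau=1-e_\tau$. Hence $e_\tau\ge0$, and $P_ae_\tau=1-h_\tau$ has entries in $[0,1]$. Since $\langle1,z_a\rangle\le1$, we also have $z_a\le2^K$. Therefore

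$$
\langle\chi_\tau,z_a\rangle\le\langle1-h_\tau,z_a\rangle+\langle\chi_\tau h_\tau,z_a\rangle\le\langle e_\tau,P_az_a\rangle+\langle e_\tau,1\rangle\le4\langle e_\tau,1\rangle .
$$

Because $u\le2^{L+1}$, summing a geometric series gives $u\le2^{-L}+\sum_\tau\tau\chi_\tau$. Also $u>\tau$ on the support of $e_\tau$. It follows that

$$
\langle u,z_a\rangle\le2^{-L}+4\sum_\tau\tau\langle e_\tau,1\rangle\le2^{-L}+\langle u,\hat z_a\rangle. \tag{13}
$$

Summing (12) and (13) over the scales and using (10) gives

$$
\ell(\hat v,\hat v')-\beta\Gamma(\hat m,\hat z)\ge\ell(v,v')-\beta\Gamma(m,z)-J2^{-L}.
$$

Next, $\hat z_a\ge0$ and $P_a\hat z_a\le4J$. Together with the bounds on $\hat m_a$, this gives $\|\hat v\|\le2J^2+8J$ and $\|\hat v'\|\le8J^2$. The vector $\hat v$ is a sum of at most $2J$ terms covered by (5), so $\Lambda(\hat v)\le8J^2\Gamma(\hat m,\hat z)$. Now (11) follows from $\beta=8J^2\kappa$ and the bound on $\Gamma(m,z)$ in Lemma 2. ■

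### D. Joint optimization over space and time

We now combine the network step with local battery scheduling. Let $c_0>0$ be a sufficiently small absolute constant.

---

*Algorithm 2: Multiscale Power Flow and Storage Scheduling*

Start with $m=z=0$ and any $p_i\in\mathbb B_i$. Run one phase for each $\gamma=1/2,1/4,\dots$, ending with the first value that is at most $\varepsilon/2$. In each phase, set $\eta=\gamma/(8K)$ and $\theta=c_0\gamma^2/K^5$, and repeat the following $\lceil30K/\theta\rceil$ times:

1) Compute $(x,y)=\Phi(m,z)$ and $\Delta x=y-\sum_az_a$.
2) Compute the prices $\lambda_k=\eta^{-1}\exp((g_k-\gamma)/\eta)$ for $k=1,\dots,4$.
3) At each bus, choose
$$
\hat p_i\in\operatorname*{argmin}_{p_i\in\mathbb B_i}\Big\{c_i(p_i)-\delta\sum_t\lambda_{1,(i,t)}\,p_i(t)\Big\},
$$
and set $\hat q=\hat p/s$.
4) Run Algorithm 1 with $\kappa=320\theta$ and
$$
w=-2\Delta x-\delta y(\lambda_1-\lambda_4)-\lambda_2+\lambda_3,\qquad w'=-V(\lambda_1-\lambda_4).
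$$
5) Update $(m,z)\leftarrow(1-13\theta)(m,z)+160\theta(\hat m,\hat z)$ and $q\leftarrow(1-\theta)q+\theta\hat q$.

Finally, evaluate $(x,y)=\Phi(m,z)$ and output $V=1+\delta x$ and $p=sq$.

---

*Theorem 1:* Suppose that (1) is feasible, that its voltage limits lie in $[1-\delta,1+\delta]$ with $\delta\le1/4$, and that $K\ge10$ satisfies (3). Then Algorithm 2 outputs an $(\varepsilon,\xi)$-solution. It uses $O(K^8/\varepsilon^2)$ network solves and $O(K^6/\varepsilon^2)$ local minimizations at each bus. The implied constants are absolute.

*Proof:* The counts follow by summing over the phases, since $\gamma>\varepsilon/4$. Every iterate is a state, because $z\ge0$ and each $\mathbb B_i$ is convex. Fix a phase, and note that $1/\eta\le32K2^K$. Define

$$
\varphi(g)=e^{(g-\gamma)/\eta},\qquad\Pi=\sum_{k=1}^4\langle1,\varphi(g_k)\rangle,\qquad F=f+\Pi .
$$

Below, $C$ denotes absolute constants that do not depend on $c_0$.

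*1) The effect of one iteration.* Suppose $F\le5e^{12K}$. Every weight is at least $2^{-K}$, so $\varphi(g_k)\le e^{13K}$ and $g_k\le21\gamma/8<2$. Thus Lemma 1 applies. Moreover, $0\le y-\Delta x\le2^K\langle1,y\rangle\le12\cdot2^K$ and $\lambda_k\le32K2^Ke^{13K}$. For $K\ge10$ these give $\|w\|,\|w'\|\le2^{L-1}$, so Lemma 3 applies too.

For a direction $D$, put

$$
\begin{aligned}
\Psi(D)&=2\langle\Delta x,D_x\rangle+\sum_k\langle\lambda_k,g_k'[D]\rangle+c(q+D_q)-c(q)\\
&=-\ell(D_x,D_y)-\langle\lambda_1,D_q\rangle+c(q+D_q)-c(q).
\end{aligned}
$$

The iteration moves the state by $\theta\hat D$, where $\hat D=(160\hat v-13x,\ 160\hat v'-13y,\ \hat q-q)$. All entries of $\hat D$ are at most $CK^2$ in magnitude. Each $g_k$ is at most quadratic, so it changes by $\theta g_k'[\hat D]+O(\theta^2K^4)$. This change has magnitude at most $C\theta K^2\le\eta$.

We use $e^r\le1+r+r^2$ for $|r|\le1$, the convexity of $c$, and $\Lambda(\hat D_x)\le2\cdot160^2\Lambda(\hat v)+338\Lambda(x)$. The new value $F^+$ then satisfies

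$$
\frac{F^+-F}{\theta}\le\Psi(\hat D)+160\kappa\Lambda(\hat v)+338\theta f+C\theta K^4\eta^{-2}\,\Pi. \tag{14}
$$

*2) Comparison with the optimum.* Step 3 minimizes $c(\cdot)-\langle\lambda_1,\cdot\rangle$. Combining this with (11), applied to the pair $(v,v')$ of Lemma 1, gives

$$
\Psi(\hat D)+160\kappa\Lambda(\hat v)\le\Psi(D^*)+C\theta K^5(f+f^*+2^{-L})+160J2^{-L}. \tag{15}
$$

We bound $\Psi(D^*)$ using (6). At an entry with $g_k\ge\gamma/2$, we have $g_k'[D^*]\le-\gamma/4$, so $\lambda_kg_k'[D^*]\le-2K\varphi(g_k)$. At any other entry, $\varphi(g_k)\le e^{-4K}$ and $g_k'[D^*]\le12$. Hence

$$
\Psi(D^*)\le f^*-f-2K\Pi+4(12/\eta+2K)e^{-4K}. \tag{16}
$$

Choose $c_0$ so small that $338\theta+C\theta K^5\le\gamma/8$ and $C\theta K^4\eta^{-2}\le K$. For $K\ge10$, the terms in (15) and (16) that contain $2^{-L}$ or $e^{-4K}$ add up to at most $2^{-K}/16$. Therefore, with $2^{-K}/16$ to spare,

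$$
\frac{F^+-F}{\theta}\le-\Big(1-\frac\gamma8\Big)f+\Big(1+\frac\gamma8\Big)f^*-K\Pi+\frac{2^{-K}}8\le-\Big(1-\frac\gamma8\Big)(F-F_\infty), \tag{17}
$$

where $F_\infty=(1+\gamma)f^*+2^{-K-1}$.

*3) Induction over the phases.* We claim that each phase starts with $g_k\le5\gamma/2$ and $f\le2^{K+1}$. This holds in the first phase, where $x=y=0$ and $g_k\le1$.

The claim implies $F\le4e^{12K}+2^{K+1}\le5e^{12K}$. By (17), this bound persists, and the positive part of $F-F_\infty$ is multiplied by at most $1-\theta/2$ in each iteration. At the end of the phase,

$$
F\le F_\infty+5e^{-3K}\le(1+\gamma)f^*+2^{-K}\le2^{K+1}.
$$

Thus $\varphi(g_k)\le2^{2K+1}\le e^{2K}$, which gives $g_k\le5\gamma/4$. This proves the claim for the next phase.

After the last phase, $g_k\le5\varepsilon/8$. Hence $V\Delta x\le Vy\le q+5\varepsilon/8$, and the voltage limits hold to within $5\varepsilon\delta/8$. By (3), the cost $\delta Sf$ is at most $(1+\varepsilon)\mathrm{OPT}+\xi/2$. ■

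*Remark 1:* For the battery model (2), Step 3 is the storage subproblem of [1], with nodal price $\delta\lambda_1$. What changes is the way that voltages and prices are updated.

*Remark 2:* The proof never uses that $\mathbf Y$ is the same in every period. Theorem 1 therefore also covers prescribed changes of topology. The index $t$ may also range over scenarios or contingencies, provided that they are coupled only through the convex sets $\mathbb B_i$ and costs $c_i$.

## IV. Running Time and Exact Feasibility

Laplacian systems can be solved in nearly linear time [16]. We use the following form [17, Theorem 1.1]. Given the Laplacian $H$ of a connected graph with $n$ vertices and $M$ edges, a vector $b$ and $0<\epsilon'<1/2$, a randomized algorithm returns $\tilde h$ with $\|\tilde h-H^+b\|_H\le\epsilon'\|H^+b\|_H$ with high probability. Here $\|h\|_H^2=h^\top Hh$. It takes $O(M\log^3n\,\log\log n\,\log(1/\epsilon'))$ operations.

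Let $U=\max_{i,t}\delta\sum_{k:(i,k)\in\mathcal E}Y_{ik}/s_i(t)$.

*Theorem 2:* Under the assumptions of Theorem 1 and the battery model (2), an $(\varepsilon,\xi)$-solution can be computed with probability at least $1-2^{-K}$ in

$$
|\mathcal E|\,T\,\big(\varepsilon^{-2}+\log(2+U)\big)\,K^{O(1)}
$$

arithmetic operations.

*Proof:* *1) Inexact solves suffice.* Suppose that each network solve and each exponential has entrywise error at most $\zeta$. Replace negative entries of the computed $h_\tau$ and $\lambda_k$ by zero. The stored coefficients still have $z\ge0$, so the exact value of $\Phi(m,z)$ defines a state. We analyze this state.

All scales, coefficients, prices and right-hand sides are bounded by $2^{O(K)}$. Hence, for $\zeta=2^{-C_1K}$ with $C_1$ a large constant, the computed $x,y,\lambda_k,w,w'$ and $u_a$ are within $2^{O(K)}\zeta$ of their exact values.

The level sets and the minimizer $\hat q$ need not depend continuously on these data. However, (12), (13) and the optimality of $\hat q$ hold for the computed vectors $w'$, $u_a$ and $\lambda_1$, when $h_\tau$ is exact for the computed level sets. These inequalities are affine in those vectors, with coefficients bounded by $2^{O(K)}$. They therefore hold for the exact vectors up to $2^{O(K)}\zeta$.

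The errors in $h_\tau$ then move $\hat z$ by $2^{O(K)}\zeta$. By (5) and $\|P_am\|\le\|m\|$, this changes $\hat v$, $\hat v'$, the gain and $\Lambda(\hat v)$ by $2^{O(K)}\zeta$. For large $C_1$, all these errors fit in the spare term of (17).

The final value of $x$ is computed to accuracy $2^{-C_1K}/(1+U)$. Since $\|\Delta u\|\le2U\|u\|$ for all $u$, the resulting errors fit in the unused tolerances $3\varepsilon/8$ and $\xi/2$.

*2) Cost of a solve.* Multiplying (4) by $\operatorname{diag}(s)$ gives, in each period, the matrix $H=a\delta\mathbf Y+\operatorname{diag}(sd)$. Adding a ground vertex turns this into a Laplacian system with $|\mathcal E|+N$ edges. The solution satisfies $\|h\|\le\|e\|$, and so $\|h\|_H^2\le S\|e\|^2$. Also $\|u\|_H^2\ge2^{-K}S\|u\|^2$ for all $u$. Thus $\|\tilde h-h\|\le\epsilon'2^{K/2}\|e\|$.

It follows that $\epsilon'=2^{-O(K)}$ suffices, with a further factor $1/(1+U)$ in the final evaluation. We repeat each solve $O(K)$ times and keep the answer with the least value of $\tilde h^\top H\tilde h-2\tilde h^\top(se)$. This is the answer with the least error in the $H$-norm. A union bound gives the stated probability.

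*3) Cost of a battery subproblem.* Step 3 takes $O(T\log(2T))$ operations per bus by a standard dynamic program. The prices are nonnegative, so for given battery levels the best rate is $r_i(t)=\max\{\underline r_i,b_i(t+1)-b_i(t)\}$. The cost of one transition is thus a convex function of $b_i(t+1)-b_i(t)\in[-B_i,\bar r_i]$ with at most two linear pieces.

The least cost of reaching a given level at time $t$ is convex and piecewise linear. We store its pieces by slope in a balanced search tree. Advancing one period is an infimal convolution, which inserts at most two pieces. It is followed by trimming to $[0,B_i]$ and a common shift of the slopes by $-\alpha_i$. This takes amortized logarithmic time, and the recorded insertion positions give the optimal schedule by backtracking.

For the final rates, the levels $b_i(t+1)=\min\{B_i,b_i(t)+r_i(t)\}$ attain $c_i(p_i)$. Since $NT\le2^K$, the bound now follows from Theorem 1. ■

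The tolerances can be removed when the instance has room to spare.

*Corollary 1:* Under the assumptions of Theorem 1, suppose that some feasible point of (1), of cost $C^\circ$, has slack at least $\mu s_i(t)$ in every power constraint and $\mu\delta$ in every voltage limit, for a given $\mu\in(0,1]$. Then an exactly feasible point of cost at most $(1+\varepsilon)(\mathrm{OPT}+\varepsilon C^\circ)+\xi$ can be found within the bounds of Theorem 1, and within those of Theorem 2 for the model (2). In these bounds and in (3), $\varepsilon$ is replaced by $\varepsilon\mu/2$ and $s$ by $2s$.

*Proof:* Mix the optimal point and the given point in the variables $(V^2,p)$, with weights $1-\varepsilon$ and $\varepsilon$. By convexity, the mixture has cost at most $\mathrm{OPT}+\varepsilon C^\circ$ and power slack at least $\varepsilon\mu s$. Its voltages satisfy $V\ge\underline V+\varepsilon\mu\delta$ and

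$$
V^2\le\overline V^2-\varepsilon\mu\delta\overline V\le(\overline V-\varepsilon\mu\delta/2)^2 .
$$

Now translate each $\mathbb B_i$, with its cost, by $-\varepsilon\mu s_i$, and move the voltage limits inwards by $\varepsilon\mu\delta/2$. The new instance has ratings $2s$ and optimal value at most $\mathrm{OPT}+\varepsilon C^\circ$. Any $(\varepsilon\mu/2,\xi)$-solution of it, translated back, is feasible for (1). ■

## V. Physical Interpretation and a Case Study

### A. Network solves as voltage measurements

Equation (4) is Kirchhoff's current law for the grid in which bus $i$ is tied, through a conductance $s_jd_j/(a\delta)$, to a source of voltage $e_j/d_j$. This is a droop characteristic. By linearity, the source voltages may be scaled down and centered at the nominal voltage. With ideal converters, one network solve therefore amounts to $T$ local voltage readings at each bus.

Every other step of Algorithms 1 and 2 uses only the data of one bus, a common clock, and the numbers $K$, $\delta$ and $\varepsilon$. In this idealized setting, no bus needs the topology or the conductances. The use of reciprocity in (10) is the classical adjoint network principle [18], and droop perturbations have been used for estimation and dispatch in [19]. The required range of droop conductances is wide, and we make no claim about hardware.

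### B. A lower bound for message passing

The algorithms of [1] exchange messages between neighboring buses. No algorithm of that type has a polylogarithmic round bound.

*Theorem 3:* Let $\varepsilon<1/12$ and $N=3n$. There are two feasible instances of (1) and (2) on a path, with $T=2$, $\delta=1/4$ and unit ratings, with the following property. Suppose that each bus starts with its own data and the data common to both instances, exchanges messages only with its neighbors, and outputs its own schedule. Then any algorithm that stops within $n$ rounds fails to output an $(\varepsilon,\xi)$-solution on one of the instances with probability at least $1/2$. This holds for every $\xi$.

*Proof:* Give every line conductance $100n^2$, and give every bus limits $[3/4,5/4]$ and $\alpha_i=0$. The first $n$ buses have full batteries of capacity $1$, with rates in $[-1,1]$. There is no other storage and no generation. In instance $t_0\in\{1,2\}$, each of the last $n$ buses demands $3/4$ in period $t_0$. All other demands are zero.

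Both instances are feasible. In period $t_0$, discharge every battery at rate $1$, inject current $7/8$ at each of the first $n$ buses, and withdraw current $7/8$ at each of the last $n$. With $V_1=1$, all voltages lie in $[0.97,1]$, and all power constraints hold. In the other period, use $V=1$ and idle batteries.

Let $G(t)=-\sum_ir_i(t)$ be the total discharge in an $(\varepsilon,\xi)$-solution. The loss is nonnegative, so summing the power constraints gives $G(t_0)\ge3n/4-3n\varepsilon>n/2$. On the other hand, (2) gives $G(1)+G(2)\le n$. Hence no battery schedule works in both instances. Every battery is more than $n$ hops from every demand, so after $n$ rounds the battery schedules have the same joint distribution in both instances. ■

On these instances, $K=O(\log N)$ for fixed $\varepsilon$ and $\xi$. Algorithm 2 thus uses $O(\log^8N)$ network solves, whereas message passing needs more than $N/3$ rounds.

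## VI. Conclusion

We showed that the dynamic OPF problem of [1], when feasible and with voltage limits within 25% of nominal, can be approximated in the sense of Definition 1 in nearly linear time on every resistive network. The SOCP relaxation provides a bounded direction towards the global optimum. A decomposition over voltage scales finds a comparable direction with polylogarithmically many linear solves, whatever the conductances. These are worst-case guarantees: we have not optimized the constants or the powers of $K$, and we report no numerical experiments. The analysis does not cover line flow limits, equality-constrained loads or alternating current networks. It also remains open whether the factor $\varepsilon^{-2}$ can be reduced.
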